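# Thompson Sampling for Unknown Exponential Family Bandits: One Prior Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality results for Thompson Sampling in exponential family bandits assume that the family is given, since it determines both the likelihood and the prior. We show that this knowledge is unnecessary. We give one explicit prior for which Thompson Sampling, run on the ranks of the rewards, attains the Lai–Robbins bound in every one-dimensional exponential family with a monotone sufficient statistic. The algorithm is told neither the base measure nor the sufficient statistic. It samples from the exact posterior given the ranks, with no forced exploration or inflation. The guarantee has remainder $O((\ln T)^\alpha)$ for every $\alpha>1/3$ and extends to likelihood ratio ordered arms outside exponential families. It follows from a general theorem for nonparametric priors that satisfy a prior mass condition. No algorithm has this property if monotonicity of the statistic is dropped.

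## 1 Introduction

An agent faces $K$ arms with unknown reward distributions $P_1,\dots,P_K$ on $\mathbb R$, with means $\mu_a$. In round $t$ she chooses an arm $a_t$ and receives an independent draw from it. If $N_{a,T}$ counts the draws of arm $a$ in $T$ rounds, her regret is
$$\mathcal R(T)=\sum_a(\mu^*-\mu_a)\,\mathbb E[N_{a,T}],\qquad \mu^*=\max_a\mu_a .$$
The classical model takes the arms from a one-dimensional exponential family
$$p(y\mid\theta)=A(y)\exp\big(\theta\tau(y)-F(\theta)\big),\qquad \theta\in\Theta, \tag{1}$$
where $\Theta$ is an open interval. Suppose an algorithm has regret $o(T^\epsilon)$ for all $\epsilon>0$ throughout the family. Lai and Robbins [12] showed that it must then satisfy $\mathbb E[N_{a,T}]\ge(1-o(1))\ln T/\mathrm{KL}(P_a,P_{a^*})$ for each suboptimal arm $a$, where $a^*$ is optimal.

**Thompson Sampling.** This algorithm [19] draws a model from the posterior and plays the best arm of that model. It attains the Lai–Robbins bound for Bernoulli rewards [1, 10]. Korda, Kaufmann and Munos [11] studied it for the families (1), including the heavy-tailed Pareto and Weibull families, where $\tau(y)\neq y$. Their algorithm uses the Jeffreys prior and takes $\tau$ and $F$ as inputs. They close by asking how the prior should be chosen, and suggest that what matters is its mass near the truth.

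In practice $A$ and $\tau$ are seldom known, and the need for a new prior in each family is regarded as a main drawback of Thompson Sampling [2]. We ask whether one prior can serve all these families.

**Our Contributions.** The answer is yes. Algorithm 1 below is Thompson Sampling with a fixed prior and the likelihood of the ranks. Its only input is $K$.

**Theorem 1.** *Let the arms belong to any family (1) with monotone $\tau$ and finite means. Then Algorithm 1 satisfies*
$$\lim_{T\to\infty}\frac{\mathcal R(T)}{\ln T}=\sum_{a:\mu_a<\mu^*}\frac{\mu^*-\mu_a}{\mathrm{KL}(P_a,P_{a^*})}.$$
*Moreover, for every suboptimal arm $a$ and every $\alpha>1/3$,*
$$\mathbb E[N_{a,T}]\le \frac{\ln T}{\mathrm{KL}(P_a,P_{a^*})}+O\big((\ln T)^\alpha\big).$$

All six families tabulated in [11] are covered, and their variance, shape or scale parameters, common to the arms, need no longer be known. Theorem 1 follows from Theorem 4, which allows a class of priors and needs no parametric family. The restriction on $\tau$ cannot be removed.

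**Proposition 2.** *There are two families (1), each with a strictly increasing mean function, such that no algorithm attains the Lai–Robbins bound in both.*

**Related Work.** The closest results concern subsampling algorithms. Chan [3] attains the Lai–Robbins bound with $A$ unknown, and Baudry, Kaufmann and Maillard [2] give a randomised alternative. Both compare sample means, so their optimality results require $\tau(y)=y$. Both use forced exploration to cover general $A$. For Laplace rewards, [3] proves logarithmic regret without the optimal constant.

The nonparametric Thompson Sampling of Riou and Honda [16] is optimal for the class of all distributions on a known interval. The constant for that class is in general larger than the constant of a parametric subfamily. The preprint [20] characterises the models in which some policy attains the model's own lower bound. Honda and Takemura [8] showed that the choice of prior can destroy optimality, and Lee, Chiang and Sugiyama [13] ask, in a multiparameter setting, for a universally applicable prior. Priors that couple the arms were analysed in [5] for finitely supported priors.

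Several of our tools are borrowed. The rank likelihood is due to Hoeffding [6], and its Bayesian use to [15, 7]. The combination of prior mass and tests comes from [18, 4]. Step function priors for monotone densities are standard [17]. The comparison of waiting times with geometric variables comes from [1]. The main new argument, in Section 4, shows that an undersampled best arm recovers despite an infinite-dimensional nuisance parameter shared by all arms. No result of [11] is used.

**Paper Structure.** Section 2 defines the model, the prior and the algorithm. Section 3 states and proves the regret bound, given a control on the draws of the optimal arm which is proved in Section 4. The appendices contain the auxiliary proofs.

## 2 Rank Likelihoods and Step Priors

Call a bandit *ordered* if, after relabelling the arms, each $P_a$ has a nonincreasing density $f_a$ with respect to $P_1$, and
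$$\int f_a^{1+2s}\,dP_1<\infty\quad\text{for some } s\in(0,1]. \tag{2}$$
Then $P_1$ stochastically dominates every arm. An arm is *optimal* if $P_a=P_1$, and *suboptimal* otherwise. When the means are finite, this is the usual meaning of these terms. The algorithm does not know the labelling.

**Reduction to the Unit Interval.** Attach an independent uniform variable $v$ to each reward $y$, and rank the pairs $(y,v)$ lexicographically. Define the *latent value*
$$\xi=P_1((-\infty,y))+vP_1(\{y\}).$$
Under $P_1$, $\xi$ is uniform and $y$ is almost surely its $P_1$-quantile. Under $P_a$, therefore, $\xi$ has a nonincreasing density $g_a$, namely $f_a$ composed with the quantile function of $P_1$.

The latent values have the same ranks as the rewards, almost surely. Also $g_1\equiv1$, $\int g_a^{1+2s}<\infty$, and $\int g_a\ln g_a=\mathrm{KL}(P_a,P_1)$. To an algorithm that sees only ranks, an ordered bandit is thus a $K$-tuple of nonincreasing densities on $[0,1]$, at least one of which is flat.

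**The Rank Likelihood.** Let $\mathcal H_t$ consist of the first $t$ actions and the ranking of the first $t$ rewards. Given such a history, let $U=(U_1,\dots,U_t)$ be the order statistics of $t$ independent uniforms, arranged to have the observed ranking. Write $\mathsf E$ for expectation over $U$, and $U^{(a)}$ for the coordinates belonging to arm $a$.

If the arms have latent densities $q=(q_a)$, the probability of observing a history $h$ with latent vector in a set $D$ is
$$\chi(h)\;\mathsf E\Big[\mathbf 1\{U\in D\}\prod_{i=1}^t q_{a_i}(U_i)\Big]. \tag{3}$$
Here $\chi(h)$ is the product of the algorithm's action probabilities along $h$, divided by $t!$. It does not depend on $q$.

**The Prior.** Let $\Pi$ be a distribution on nonincreasing densities on $[0,1]$. Choose an arm $b$ uniformly, set $q_b\equiv 1$, and draw the other $q_a$ independently from $\Pi$. Arm $b$ is then a best arm, whichever nondecreasing map turns latent values into rewards. Put
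$$m(u_1,\dots,u_n)=\int\prod_{i=1}^n q(u_i)\,\Pi(dq),\qquad W_{b,t}(D)=\mathsf E\Big[\mathbf 1\{U\in D\}\prod_{a\ne b}m(U^{(a)})\Big],$$
and let $W_{b,t}=W_{b,t}([0,1]^t)$. By (3), the posterior probability that the chosen arm is $b$ and the latent vector lies in $D$ equals $W_{b,t}(D)/\sum_aW_{a,t}$.

Our explicit choice is the *step prior* $\Pi_0$, the law of
$$q(u)\ \propto\ 1+\sum_{j=1}^k e^{A_j}\,\mathbf 1\{u\le z_j\},\qquad z_j=\frac1{1+e^{-B_j}}. \tag{4}$$
Here $k$ equals $j\ge0$ with probability $2^{-j-1}$, the $A_j$ and $B_j$ are standard normal, and all these variables are independent.

**Some Intuition for Choosing the Prior.** If $Q$ stochastically dominates $P_1$, then $\int f_a\,dQ\le1$. The variational formula for the divergence gives
$$\mathrm{KL}(P_a,Q)\ge\int\ln f_a\,dP_a-\ln\int f_a\,dQ\ge \mathrm{KL}(P_a,P_1).$$
So the most plausible way for arm $a$ to be best is to tie with arm 1, exactly as in a known family. The prior gives ties positive probability through the case $k=0$.

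**Examples and Pseudocode.** In (1) we may assume that $\tau$ is nondecreasing, by changing the sign of $\theta$. If $\theta_1=\max_a\theta_a$, then $f_a\propto e^{-(\theta_1-\theta_a)\tau}$ is nonincreasing. Condition (2) holds because $\theta_a-2s(\theta_1-\theta_a)\in\Theta$ for small $s$. These bandits are therefore ordered. So are Laplace and logistic location bandits, and bandits with uniform rewards on $[0,\theta_a]$, none of which has the form (1).

> **Algorithm 1: Thompson Sampling on ranks** (with $\Pi=\Pi_0$ unless stated otherwise)
>
> For $t=0,1,2,\dots$:
> 1. Sample an arm $b$ and a latent vector $\tilde U_t$ from their joint posterior given $\mathcal H_t$.
> 2. Play $a_{t+1}=b$.
> 3. Insert the reward, with its tie-breaker, into the ranking.

The *imputed* vector $\tilde U_t$ is discarded after each round. We keep it in the description because the analysis uses it.

## 3 Results and Proof of Regret Bound

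For nonincreasing densities $g$ and $q$, let
$$\Delta(q)=\max_u\Big(\int_0^uq-u\Big),\qquad D_s(g,q)=\frac1s\ln\int g^{1+s}q^{-s}.$$
The second quantity is the Rényi divergence of order $1+s$, with $s$ as in (2). We use three conditions.

* **(C1)** The flat density has mass $\pi_0=\Pi(q\equiv1)>0$.
* **(C2)** $\int_{q\not\equiv1}\big(q(0)/\Delta(q)\big)^p\,\Pi(dq)<\infty$ for every $p\ge1$.
* **(C3)** There is $\alpha\in(0,1/2)$ such that, for every suboptimal $a$ and all large $n$,
$$\Pi\big(q: D_s(g_a,q)\le n^{\alpha-1}\big)\ge e^{-n^\alpha}.$$

**Proposition 3.** *The prior $\Pi_0$ satisfies (C1) and (C2). In every ordered bandit it satisfies (C3) for every $\alpha\in(1/3,1/2)$.*

The proof is in Appendix C.

**Theorem 4 (Regret Bound).** *Consider an ordered bandit and a prior $\Pi$ satisfying (C1)–(C3). There is a constant $C$ such that, for every suboptimal arm $a$ and all $T\ge3$,*
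$$\mathbb E[N_{a,T}]\le\frac{\ln T}{\mathrm{KL}(P_a,P_1)}+C(\ln T)^\alpha .$$

Theorem 1 follows from Theorem 4, Proposition 3 and the Lai–Robbins lower bound. We now prove Theorem 4.

**Step 0: Notation.** Let $\xi_{a,i}$ be the $i$-th latent value of arm $a$, and let $G_a(u)=\int_0^ug_a$. Let $\hat G_{a,t}$ be the empirical distribution function of the first $N_{a,t}$ latent values of arm $a$.

We write $\mathbb P$ for the true law of the process. We write $\mathbb Q_b$ for its law when the same algorithm is run with $q_b\equiv1$ and the other densities drawn from $\Pi$. Let $M_t$ be the largest count $N_{a,t}$ among suboptimal arms, and put
$$d=\tfrac13\min_{a\text{ suboptimal}}\Delta(g_a)\in(0,\tfrac13],\qquad r_x=3Kx^\alpha .$$
The constants $c,C>0$ depend only on the bandit, the prior and $\alpha$, and may change from line to line.

The Dvoretzky–Kiefer–Wolfowitz inequality [14] bounds by $2e^{-2n\gamma^2}$ the probability that an empirical distribution function of $n$ points has uniform error greater than $\gamma$. Summing over sample sizes gives, for $\gamma\le1$,
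$$\Pr(\text{the error exceeds }\gamma\text{ at some sample size}\ge n)\le3\gamma^{-2}e^{-2n\gamma^2}. \tag{5}$$

**Step 1: Concentration Results.** The following three lemmas are proved in Appendix A. The first says that the algorithm rarely plays $b$ in a situation that would be unlikely if $b$ were best. Let $L_t=\mathsf E\prod_{i\le t}g_{a_i}(U_i)$ be the true rank likelihood.

**Lemma 5.** *Let $\xi_{1:t}$ be the vector of latent values of the first $t$ rewards. For every arm $b$, measurable set $\mathcal E$ and $r\ge0$,*
$$\mathbb P\big(a_{t+1}=b,\ (\mathcal H_t,\tilde U_t)\in\mathcal E,\ W_{1,t}\ge e^{-r}L_t\big)\le e^r\,\mathbb Q_b\big((\mathcal H_t,\xi_{1:t})\in\mathcal E\big).$$

The second controls $W_{1,t}/L_t$. Its bound does not depend on how often the optimal arms are drawn.

**Lemma 6.** *For an integer $x\geq1$, let $\mathcal B_x=\{\exists t: M_t\le x,\ W_{1,t}<e^{-r_x}L_t\}$. Then $\mathbb P(\mathcal B_x)\le Ce^{-cx^\alpha}$.*

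**Lemma 7.** *If $b$ is suboptimal and $o$ is optimal, then for all $n,T\ge1$ and $r\ge0$,*
$$\mathbb P\big(\exists t<T:\ a_{t+1}=b,\ \min(N_{b,t},N_{o,t})\ge n,\ W_{1,t}\ge e^{-r}L_t\big)\le CTe^{r-cn}.$$

**Step 2: An Optimal Arm Takes the Lead.** Lemma 7 is useless while the optimal arms have few observations. That case is handled by the next result, proved in Section 4.

**Proposition 8.** *Let $\mathcal A_x$ be the event that the first arm to be drawn $x+1$ times is suboptimal. Then $\sum_{x\ge1}\mathbb P(\mathcal A_x)<\infty$.*

**Step 3: A Logarithmic Bound.** If $M_T>x$, then for some $t<T$ a suboptimal arm $b$ is drawn in round $t+1$ with $N_{b,t}=M_t=x$. Either $\mathcal A_x$ occurs, or some optimal arm already has more than $x$ draws. By Lemma 7,
$$\mathbb P(M_T>x)\le\mathbb P(\mathcal A_x)+\mathbb P(\mathcal B_x)+CTe^{r_x-cx}.$$
Sum this over $x\ge\lceil C_1\ln T\rceil$, with $C_1$ a large constant. Lemma 6 and Proposition 8 give $\mathbb E(M_T-\lceil C_1\ln T\rceil)_+\le C$. With $x_T=2\lceil C_1\ln T\rceil$, it follows that for all $T\ge3$,
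$$\mathbb E[M_T]\le C\ln T,\qquad \mathbb E\big[M_T\mathbf 1\{M_T>x_T\}\big]\le C. \tag{6}$$

**Step 4: The Leading Constant.** Fix a suboptimal arm $a$ and let $\kappa=\int g_a\ln g_a\in(0,\infty)$. It suffices to treat large $T$. Set
$$\ell=\ln T,\quad B=\ell^{1/s},\quad \gamma=\frac1{B\ell},\quad n_0=\lceil\ell^2/\gamma^2\rceil,\quad t_0=Kn_0,\quad r=r_{x_T}=O(\ell^\alpha),$$
and let $f(u)=\min\{g_a(u_+),B\}$ for $u\le1$.

Let $\mathcal E_t$ be the event that, for some optimal arm $o$ with $N_{o,t}\ge n_0$ and some $n\le N_{a,t}$,
$$\prod_{i=1}^ne^{-2/\ell}f\big(\hat G_{o,t}(\xi_{a,i})-\gamma\big)\ge e^{\ell+r}.$$
This event depends only on $\mathcal H_t$. The word "optimal" always refers to the fixed set of truly optimal arms.

*The event $\mathcal E_t$ is unlikely under $\mathbb Q_a$.* Under this law the $\xi_{a,i}$ are independent uniforms, and every arm has a distribution function lying above the identity. By (5), outside an event of probability $KT^{-3}$ we have $\hat G_{o,t}(u)\ge u-\gamma$ whenever $N_{o,t}\ge n_0$. The product is then at most $\prod_{i\le n}e^{-2/\ell}f(\xi_{a,i}-2\gamma)$.

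This last product is a nonnegative supermartingale, since $\int_0^1f(u-2\gamma)\,du\le1+2\gamma B=1+2/\ell$. Ville's maximal inequality gives $\mathbb Q_a(\mathcal E_t)\le e^{-\ell-r}+KT^{-3}$. By Lemma 5,
$$\sum_{t<T}\mathbb P\big(a_{t+1}=a,\ \mathcal E_t,\ W_{1,t}\ge e^{-r}L_t\big)\le 1+Ke^rT^{-2}\le2. \tag{7}$$

*Under $\mathbb P$, the event occurs after about $\ell/\kappa$ draws.* Let $\nu$ be the first $n$ such that $\sum_{i\le n}(\ln f(\xi_{a,i})-2/\ell)\ge\ell+r$. The increments are integrable and at most $\ln B$. Their mean is at least
$$\kappa-\frac1{sB^s}\int g_a^{1+s}-\frac2\ell\ge\kappa-\frac C\ell .$$
Wald's identity gives
$$\mathbb E[\nu]\le\frac{\ell+r+\ln B}{\kappa-C/\ell}\le\frac\ell\kappa+C\ell^\alpha. \tag{8}$$

*Conclusion.* Let $\mathcal G$ be the event that $\mathcal B_{x_T}$ fails and that every optimal arm has empirical error at most $\gamma$ at all sample sizes $\ge n_0$. By Lemma 6 and (5), $x_T\,\mathbb P(\mathcal G^c)\le C$.

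Work on $\mathcal G\cap\{M_T\le x_T\}$, and take $t_0\le t<T$. Some arm $o$ has $N_{o,t}\ge n_0>x_T$, so it is optimal, and $\hat G_{o,t}(u)-\gamma\le u$ for all $u$. Since $f$ is nonincreasing, $\mathcal E_t$ holds as soon as $N_{a,t}\ge\nu$. Also $W_{1,t}\ge e^{-r}L_t$.

Hence, apart from at most $M_{t_0}+\nu$ draws, every draw of arm $a$ on this event is counted in (7). Therefore
$$\mathbb E[N_{a,T}]\le \mathbb E[M_{t_0}]+\mathbb E[\nu]+2+x_T\mathbb P(\mathcal G^c)+\mathbb E\big[M_T\mathbf 1\{M_T>x_T\}\big].$$
By (6), the first term is $O(\ln\ell)$ and the last is $O(1)$. The theorem follows from (8). ∎

## 4 Recovery of the Optimal Arm: Proof of Proposition 8

Comparing the posterior with the truth loses a factor $e^{r_x}$, far more than a few observations of arm 1 can repay. We use that comparison only to locate the imputed values. We then compare the hypothesis "$b$ is best" with the hypothesis "$b$ and 1 are tied for best". In this second comparison, the contribution of all other arms cancels exactly.

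Fix a suboptimal arm $b$, and let $\mathcal A_{x,b}$ be the event that $b$ is the first arm drawn $x+1$ times. It suffices to show that $\sum_x\mathbb P(\mathcal A_{x,b})<\infty$, so we take $x$ large. Fix $\beta\in(\alpha,1/2)$ and an integer $J\ge2/(1/2-\beta)$, and set
$$\delta=x^{-1/2},\qquad n_x=\lceil x^\beta\rceil .$$

**Step 1: Discarding Unlikely Events.** Let $w(u)=\min(u,1-u)$, and let $\psi_j(u)=u+jd\,w(u)$ for $j=1,2,3$. By concavity, every nonincreasing density $q$ satisfies
$$\int_0^uq-u\ge\Delta(q)\,w(u). \tag{9}$$
In particular $G_b\ge\psi_3$. Call a sample in $[0,1]$ *regular* if its empirical distribution function $H$ satisfies
$$H(\psi_1(u))<\psi_2(u)<H(\psi_3(u))\qquad\text{for all }u\in[\delta,1-\delta].$$

**Lemma 9.** *A sample of $n$ independent uniforms is regular with probability at least $1-C\delta^{-1}e^{-cn\delta}$.*

This is proved in Appendix B.

Call round $t+1$ *critical* if $a_{t+1}=b$, $N_{b,t}\ge x/2$ and $\max_aN_{a,t}\le x$. Critical rounds have $t\le Kx$, and on $\mathcal A_{x,b}$ there are at least $x/2$ of them. Call a latent value *extreme* if it lies outside $[\delta,1-\delta]$. Each of the following events has probability summable in $x$.

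1. The event $\mathcal B_x$, by Lemma 6.
2. For some $n\in[x/2,x]$, the uniform sample $(G_b(\xi_{b,i}))_{i\le n}$ is not regular. By Lemma 9, this has probability at most $Cx^{3/2}e^{-c\sqrt x}$.
3. $\mathcal B_x$ fails, and in some critical round the imputed sample $\tilde U_t^{(b)}$ is not regular. Under $\mathbb Q_b$ the latent values of $b$ are uniform. Lemmas 5 and 9 therefore give the bound $(Kx+1)e^{r_x}Cx^{3/2}e^{-c\sqrt x}$, which is summable because $\alpha<1/2$.
4. $\mathcal B_x$ fails, and in some critical round $N_{1,t}\ge n_x$. Lemma 7 gives the bound $C(Kx+1)e^{r_x-cn_x}$, which is summable because $\beta>\alpha$.
5. More than $J$ of $\xi_{1,1},\dots,\xi_{1,n_x}$ are extreme. This has probability at most $(2\delta n_x)^{J+1}=O(x^{-2})$.

Call a critical round *ordinary* if $N_{1,t}<n_x$ and $\tilde U_t^{(b)}$ is regular, and let $Z$ be the number of ordinary rounds. Let $\mathcal C_x$ be the event that neither 2 nor 5 occurs. It depends only on the array $(\xi_{a,i})$. It remains to prove
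$$\sum_x\mathbb P(\mathcal C_x,\ Z\ge x/2)<\infty. \tag{10}$$

**Step 2: Comparison with a Tie.** Fix an array in $\mathcal C_x$ and a time $t$ with $N_{b,t}\in[x/2,x]$ and $N_{1,t}=n$. Let $D$ be the set of vectors $U$ with the observed ranking for which $U^{(b)}$ is regular.

Take $U\in D$, and let $H$ be the empirical distribution function of $U^{(b)}$. Let $\xi$ be a non-extreme latent value of arm 1, and let $u$ be the corresponding coordinate of $U$. The two rankings agree, so $H(u)=\hat G_{b,t}(\xi)$.

Since event 2 fails and $G_b\ge\psi_3$, we have $\hat G_{b,t}(\xi)>\psi_2(\xi)$. Regularity of $U^{(b)}$ gives $\psi_2(\xi)>H(\psi_1(\xi))$. Thus $H(u)>H(\psi_1(\xi))$, and so $u>\psi_1(\xi)$.

Put $\zeta_i=\psi_1(\xi_{1,i})$ if $\xi_{1,i}$ is not extreme, and $\zeta_i=0$ otherwise. The function $m$ is nonincreasing in each coordinate, so
$$W_{b,t}(D)\le m(\zeta_1,\dots,\zeta_n)\ \mathsf E\prod_{a\ne1,b}m(U^{(a)}).$$
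On the other hand, (C1) gives $m(U^{(b)})\ge\pi_0$, so
$$W_{1,t}\ge\pi_0\ \mathsf E\prod_{a\ne1,b}m(U^{(a)}).$$
Dividing,
$$\frac{W_{b,t}(D)}{W_{1,t}}\le1+S_n,\qquad\text{where}\quad S_n=\frac1{\pi_0}\int_{q\not\equiv1}\prod_{i=1}^nq(\zeta_i)\,\Pi(dq). \tag{11}$$

**Step 3: Waiting Times.** Condition on the array, so that only the algorithm's randomisation remains. By (11), while $N_{1,t}=n$, the next round is at most $1+S_n$ times as likely to be ordinary as to be a draw of arm 1.

Given the past, the number of ordinary rounds with $N_{1,t}=n$ is therefore dominated by a geometric variable on $\{0,1,\dots\}$ with mean $1+S_n$. Let $\Sigma=n_x+\sum_{n<n_x}S_n$, and define $\lambda$ by $e^\lambda-1=1/(2\Sigma)$. Then $\lambda\ge1/(3\Sigma)$, and conditioning successively gives
$$\mathbb E\big[e^{\lambda Z}\mid(\xi_{a,i})\big]\le\prod_{n<n_x}\Big(1-\frac{1+S_n}{2\Sigma}\Big)^{-1}\le2 .$$
By Markov's inequality,
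$$\mathbb P(\mathcal C_x,\ Z\ge x/2)\le2\,\mathbb E\big[\mathbf 1_{\mathcal C_x}e^{-x/(6\Sigma)}\big]. \tag{12}$$

**Step 4: Summing the Odds.** Let $\rho(q)=\int_0^1q(\psi_1(u))\,du$ and $v=(1+d)/2$. The map $\psi_1$ has slopes $1+d$ and $1-d$, and $\psi_1(1/2)=v$. Using (9),
$$1-\rho(q)=\frac{2d}{1-d^2}\Big(\int_0^vq-v\Big)\ge\frac d2\,\Delta(q). \tag{13}$$

We split $\sum_{n<n_x}S_n$ according to the number of extreme values among $\xi_{1,1},\dots,\xi_{1,n}$. On $\mathcal C_x$ this number is at most $J$.

The terms with no extreme value sum to at most
$$S=\frac1{\pi_0}\sum_{n\ge0}\int_{q\not\equiv1}\prod_{i=1}^nq(\psi_1(\xi_{1,i}))\,\Pi(dq).$$
This variable does not depend on $x$. By (13) and (C2), $\mathbb E[S]=\pi_0^{-1}\int_{q\not\equiv1}(1-\rho(q))^{-1}\,\Pi(dq)<\infty$.

Let $S'_x$ be the sum of the terms with between $1$ and $J$ extreme values. Using the identity $\sum_n\binom nj\rho^{n-j}=(1-\rho)^{-j-1}$, then (13) and (C2), we get
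$$\mathbb E[S_x']\le\frac1{\pi_0}\sum_{j=1}^J\int_{q\not\equiv1}\frac{(2\delta\, q(0))^j}{(1-\rho(q))^{j+1}}\,\Pi(dq)\le C\delta .$$

On $\mathcal C_x$ we have $\Sigma\le3\max(n_x,S,S_x')$. The right side of (12) is therefore at most
$$2e^{-x/(18n_x)}+2\,\mathbb E\big[e^{-x/(18S)}\big]+\frac{36\,\mathbb E[S_x']}{x}.$$
The first term is summable in $x$. The second sums to at most $36\,\mathbb E[S]$. The third is $O(x^{-3/2})$. This proves (10), and with it Proposition 8. ∎

## 5 Conclusions

To first order, Thompson Sampling loses nothing by not knowing which monotone exponential family generates the rewards. Ranks remove the unknown reward scale, and one prior on monotone densities learns the rest. Condition (C3) is a nonparametric counterpart of the prior mass condition suggested in [11]. Our proof needs an exponent below $1/2$, and monotone densities allow any exponent above $1/3$. Since only comparisons between rewards are used, the bound on $\mathbb E[N_{a,T}]$ also holds for ordinal outcomes and for rewards without a mean.

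The result has three limitations. The constant in the remainder depends on the instance and is not explicit. We claim nothing for bandits that are not ordered. Finally, the analysis assumes exact posterior samples. Markov chain Monte Carlo on the latent values, as in [7], is the natural implementation, but we have not studied its mixing time.

## Appendix A: Changes of Measure: Proofs of Lemmas 5, 6 and 7

**Proof of Lemma 5.** Fix a history $h$ on which $W_{1,t}\ge e^{-r}L_t$, and let $D$ be the section of $\mathcal E$ at $h$. By (3), the contribution of $h$ to the left side is
$$\chi(h)L_t\,\frac{W_{b,t}(D)}{\sum_aW_{a,t}}\le e^r\chi(h)W_{b,t}(D)=e^r\,\mathbb Q_b(\mathcal H_t=h,\ \xi_{1:t}\in D).$$
Summing over $h$ gives the claim. ∎

**Proof of Lemma 6.** We may take $x$ large. Decompose $\mathcal B_x$ according to the history at the first time its defining condition holds. Then (3) gives
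$$\mathbb Q_1(\mathcal B_x)\le e^{-r_x}\,\mathbb P(\mathcal B_x). \tag{14}$$

Now take $q=(q_a)$ with $q_a\equiv1$ for the optimal arms and $D_s(g_a,q_a)\le x^{\alpha-1}$ for the others. Let $\mathbb P_q$ be the corresponding law. The event $\mathcal B_x$ is determined by the algorithm's random seeds, the latent values of the optimal arms, and the first $x$ latent values of each suboptimal arm. Only the last of these has different laws under $\mathbb P$ and $\mathbb P_q$. Hölder's inequality gives
$$\mathbb P(\mathcal B_x)^{1+s}\le\mathbb P_q(\mathcal B_x)^s\prod_{a\text{ suboptimal}}\Big(\int g_a^{1+s}q_a^{-s}\Big)^x\le\mathbb P_q(\mathcal B_x)^s\,e^{sKx^\alpha}.$$

By (C1) and (C3), such $q$ have probability at least $\pi_0^Ke^{-Kx^\alpha}$ under $\mathbb Q_1$. Hence
$$\mathbb Q_1(\mathcal B_x)\ge\pi_0^Ke^{-2Kx^\alpha}\,\mathbb P(\mathcal B_x)^{1+1/s}.$$
Combining this with (14) gives $\mathbb P(\mathcal B_x)\le\pi_0^{-sK}e^{-sKx^\alpha}$. ∎

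**Proof of Lemma 7.** The statistic $V_t=\sup_u(\hat G_{b,t}(u)-\hat G_{o,t}(u))$ depends only on the ranks. Suppose both empirical distribution functions have error at most $d/2$. Under $\mathbb P$ we then have $V_t\ge2d$, because $\Delta(g_b)\ge3d$. Under $\mathbb Q_b$ we have $V_t\le d$, because arm $b$ dominates arm $o$.

By (5), the $\mathbb P$-probability that $V_t\le d$ at some time with both counts at least $n$ is at most $Ce^{-cn}$. Likewise, for each $t$,
$$\mathbb Q_b\big(V_t>d,\ \min(N_{b,t},N_{o,t})\ge n\big)\le Ce^{-cn}.$$
Apply Lemma 5 to this event and sum over $t<T$. ∎

## Appendix B: Regular Samples: Proof of Lemma 9

Partition $[\delta,1-\delta]$ into at most $C/\delta$ intervals $[u',u'']$ of length at most $d\delta/4$. The $\psi_j$ are nondecreasing. It therefore suffices to have $H(\psi_1(u''))<\psi_2(u')$ and $H(\psi_3(u'))>\psi_2(u'')$ on each interval.

The $\psi_j$ are also 2-Lipschitz. So if one of these inequalities fails, then $|H(p)-p|\ge d\,w(u)/2$ at a point $p=\psi_j(u)$ with $u\in\{u',u''\}$. At such a point $p(1-p)\le2w(u)$. Bernstein's inequality bounds the probability of this deviation by $2e^{-cnw(u)}\le2e^{-cn\delta}$. A union bound completes the proof. ∎

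## Appendix C: The Step Prior: Proof of Proposition 3

**Conditions (C1) and (C2).** Clearly $\pi_0=1/2$. For $k\ge1$, let $V=1+\sum_{j\le k}e^{A_j}$. The normalising constant in (4) lies in $[1,V]$, so $q(0)\le V$. Evaluating at $u=z_1$ gives $\Delta(q)\ge e^{A_1}z_1(1-z_1)/V$. Hence
$$q(0)/\Delta(q)\le V^2e^{-A_1}(2+e^{B_1}+e^{-B_1}),$$
which has moments of all orders.

**Condition (C3).** Let $g=g_a$, and let $\Phi(y)=y^{1+s}-(1+s)y+s$ for $y\ge0$. We have $\Phi(y)\le y^{1+s}+1$. Since $y^s\le1+s(y-1)$, we also have $\Phi(y)\le(y-1)^2$.

For a function $h$ bounded above and away from zero, put $I=\int h\,\Phi(g/h)$, $\bar h=\int h$ and $q=h/\bar h$. Then
$$sD_s(g,q)=s\ln\bar h+\ln\big(1+I-s(\bar h-1)\big)\le I. \tag{15}$$

Fix a small $\epsilon>0$. Let $h_j=\epsilon^2(1+\epsilon)^j$, and let $k$ be the first index with $h_k\ge\epsilon^{-2/s}$. Then $k\le C\epsilon^{-1}\ln(1/\epsilon)$. Let $z_j^*$ be the length of the interval $\{g>h_{j-1}\}$, and define
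$$h^*(u)=h_0+\sum_{j=1}^k(h_j-h_{j-1})\mathbf 1\{u\le z_j^*\}.$$
Almost everywhere, $h^*$ is $\min(g,h_k)$ rounded up to the grid $(h_j)$.

Put $\eta=\epsilon^p$, with $p$ a large constant. Consider the event that (4) has exactly $k$ steps and that, for each $j$,
$$|z_j-z_j^*|\le\eta,\qquad e^{A_j}\in[\epsilon(1+\epsilon)^{j-1},\ \epsilon(1+\epsilon)^j].$$
Each of these $2k$ constraints holds when the corresponding normal variable falls in a suitable interval of length at least $\epsilon^C$, at distance at most $C\ln(1/\epsilon)$ from the origin. The event therefore has probability at least $\exp(-C\epsilon^{-1}\ln^3(1/\epsilon))$.

On this event let $h=\epsilon^2(1+\sum_je^{A_j}\mathbf 1\{u\le z_j\})$. Then $\epsilon^2\le h\le2h_k$ everywhere. Also $h^*\le h\le(1+\epsilon)h^*$ outside a set $E$ of measure at most $k\eta$. Outside $E$ there are three cases.

* Where $g\le h_0$, we have $h\Phi(g/h)\le h\le2\epsilon^2$.
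* Where $h_0<g\le h_k$, we have $g\le h\le(1+\epsilon)^2g$, so $h\Phi(g/h)\le16\epsilon^2g$.
* Where $g>h_k$, we have $h\Phi(g/h)\le g^{1+s}h^{-s}+h\le3\epsilon^2g^{1+s}$.

On $E$ we have $h\Phi(g/h)\le\epsilon^{-2}g^{1+s}+2h_k$. By (2) and Hölder's inequality, $\int_Eg^{1+s}\le C(k\eta)^{s/(1+2s)}$. So for $p$ large enough, $E$ contributes at most $\epsilon^2$ to $I$.

Thus $I\le C\epsilon^2$, and (15) gives
$$\Pi_0\big(D_s(g,q)\le C\epsilon^2\big)\ge\exp\big(-C\epsilon^{-1}\ln^3(1/\epsilon)\big).$$
Taking $\epsilon=n^{-1/3}$ proves (C3) for every $\alpha\in(1/3,1/2)$. ∎

## Appendix D: Non-Monotone Statistics: Proof of Proposition 2

The first family is $\mathcal N(\theta,1)$. The second has base measure $\mathcal N(0,1)$ and statistic $\tau(y)=y+2y^2$. Its members are
$$Q_\theta=\mathcal N\Big(\frac\theta{1-4\theta},\ \frac1{1-4\theta}\Big),\qquad\theta<\frac14,$$
and their mean is strictly increasing in $\theta$.

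Let $P_1=Q_0=\mathcal N(0,1)$ and $P_2=\mathcal N(-1,1)$. At $\theta=0$, the derivative of $\mathrm{KL}(P_2,Q_\theta)$ is $\int\tau\,dP_1-\int\tau\,dP_2=2-3<0$. We can therefore fix $\theta>0$ with $\mathrm{KL}(P_2,Q_\theta)<\mathrm{KL}(P_2,P_1)$.

Suppose an algorithm attains the Lai–Robbins bound in both families. The event $\{N_{2,T}\le T/2\}$ then has probability $p_T\to1$ in the bandit $(P_1,P_2)$. It has probability $p_T'=O(\ln T/T)$ in the bandit $(Q_0,Q_\theta)$, where arm 2 is best. The change of measure inequality [9, Lemma 1] gives, in the first bandit,
$$\mathbb E[N_{2,T}]\ \mathrm{KL}(P_2,Q_\theta)\ge p_T\ln\frac{p_T}{p_T'}+(1-p_T)\ln\frac{1-p_T}{1-p_T'}\ge(1-o(1))\ln T .$$
So $\liminf\mathbb E[N_{2,T}]/\ln T>1/\mathrm{KL}(P_2,P_1)$, which contradicts optimality in the first family. ∎
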